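# Asymptotically Exact Bounds for the L_2 Error of Succinct Matrix Approximation at High and Low Bit Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines, in two ranges, the number of bits needed to store an arbitrary real matrix $D$ of given Frobenius norm with a given error in $L_2$ (spectral) norm. The size is $m\times n$, with $n\to\infty$ and $n/m\to\lambda\in(0,1]$. At every fixed rate of $R\ge 2.09$ bits per entry, the least worst-case error is $(\kappa_\lambda+o(1))2^{-R}\|D\|_F/\sqrt n$, where $\kappa_\lambda$ is explicit and $\kappa_1=2e^{-1/4}$. Thus the volume lower bound is attained at finite rates. Above a larger rate, depending on $\lambda$, it is approached arbitrarily closely in polynomial time with shared randomness. For a standard Gaussian matrix, the volume bound is attained up to an error of $\sqrt{m+2n}-\sqrt n$, and this threshold is asymptotically sharp. For an error $E$ with $1\ll\|D\|_F^2/E^2\ll n$, the worst-case number of bits is asymptotic to $\frac{\log_2e}{2e}(m+n)\|D\|_F^2/E^2$.

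**Keywords:** Matrix Approximation, Data Reduction, Quantization, Random Matrix, L_2 Norm, Covering Number.

## 1 Introduction

Storing and moving large matrices accounts for much of the cost of data mining and machine learning. A matrix $D$ is therefore often replaced by a matrix $\widetilde D$ with a short description. The natural measure of the loss is $\|D-\widetilde D\|_2$, since it controls every matrix by vector product and every singular value. The basic question is how short the description can be for a prescribed loss.

Achlioptas and McSherry (2001) [2] sampled and rounded the entries independently, so that the error is a random matrix. Arora et al. (2006) [4] analyzed such sampling on a discrete set of test vectors. Liu et al. (2008) [21] merged the two operations into one rounding to $\{0,\pm c\}$, aiming at a smaller error together with a larger compression ratio. Better sampling distributions were found by Achlioptas et al. (2013) [1] and Braverman et al. (2021) [10]. These results concern particular formats for $\widetilde D$.

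With no restriction on the format, the question is to cover a Frobenius ball by $L_2$ balls. For square matrices, Hinrichs et al. (2017) [20] found the optimal radius up to constant factors. The volume of the $L_2$ ball is classical (see Saint Raymond (1984) [26]) and gives a lower bound. The inequality of Rogers and Zong (1997) [25] shows that this bound becomes accurate as the number of bits per entry tends to infinity, but leaves a gap at every finite rate. Recent work on the limits of matrix quantization, by Ordentlich and Polyanskiy (2026) [23] and Harbuzova et al. (2026) [17], treats quadratic errors.

Two difficulties stand in the way of an exact answer. Firstly, the $L_2$ norm is not a sum over entries, so Shannon's single-letter formula does not apply. Secondly, in classical rate distortion theory the volume bound is attained only when the source is the sum of a codeword and an independent error of maximum entropy [9]. Here the source would be Gaussian and the error bounded, which Cramér's theorem forbids.

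The objective of this paper is to show that the volume bound is nevertheless exact from 2.09 bits per entry on, for large matrices of any fixed aspect ratio. The reason is that the decomposition is needed only for the singular values. There it becomes a question in free probability, where Bercovici and Voiculescu (1995) [8] showed that Cramér's theorem fails. We find the required decomposition explicitly and decide exactly when it exists. We also obtain a polynomial-time method at sufficiently high rates, and the exact constant at low rates, where sparse sampling operates.

## 2 Method and Analysis

Let $m\ge n$ and $N=mn$. All limits are taken as $n\to\infty$ with $n/m\to\lambda\in(0,1]$. For $A\in\mathbb R^{m\times n}$ put $|A|=\|A\|_F/\sqrt n$, and let
$$K=\{A:\|A\|_2\le1\},\qquad F=\{A:|A|\le1\}.$$
The data are scaled so that $D\in F$. For a matrix whose entries have root mean square at most $b$, all errors below are to be multiplied by $b\sqrt m$.

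The matrix $G\in\mathbb R^{m\times n}$ has independent normal entries of mean $0$ and variance $1/m$. Let $H(\epsilon)$ be the binary logarithm of the least number of translates of $\epsilon K$ that cover $F$. This is the number of bits needed for worst-case error $\epsilon$. Define $H_G(\epsilon)$ in the same way for translates whose union contains $G$ with probability at least $1/2$.

A set or a random matrix is *bi-invariant* if it, or its law, is unchanged by orthogonal multiplication on either side. The *singular law* of a matrix is the empirical distribution of its singular values.

### 2.1 Coding Method and Its Bound

The two constants of the problem are
$$\kappa_\lambda=e^{-1/4}(1+\lambda)^{(1+\lambda)^2/(4\lambda)}\lambda^{-\lambda/4},\qquad \epsilon_\lambda=\sqrt{1+2\lambda}-\sqrt\lambda .$$

Write $W_k=X^TX$, where $X$ is $k\times n$ with independent entries distributed as those of $G$. The limit eigenvalue law of $W_{m+2n}$ has lower edge $\epsilon_\lambda^2$. Let $\Lambda$ be the diagonal matrix of its quantiles at $1/n,2/n,\dots,1$. The method draws its codewords as independent copies of
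$$Y=\theta\,UDV+G\big((1-\theta^2)I-\epsilon^2W^{-1}\big)^{1/2},\qquad W=Q^T\Lambda Q. \tag{1}$$
Here $U,V,Q$ are Haar orthogonal, $U,V,Q,G$ are independent, and $\theta\in(0,1)$ is a parameter. The law of $Y$ depends only on the singular values of $D$, which take $o(N)$ bits to describe. We store these, the index of a suitable codeword, and some rank-one corrections.

**Theorem 1.** *For every fixed $0<\epsilon\le\epsilon_\lambda/2$,*
$$H(\epsilon)/N\to\log_2(\kappa_\lambda/\epsilon).$$
*In particular, for every $\lambda\in(0,1]$ and every fixed $R\ge2.09$, the least worst-case error with $RN$ bits tends to $\kappa_\lambda2^{-R}$.*

**Theorem 2.** *Fix $\epsilon>0$. If $\epsilon\le\epsilon_\lambda$, then $H_G(\epsilon)/N\to\log_2(\kappa_\lambda/\epsilon)$. If $\epsilon>\epsilon_\lambda$, then $\liminf H_G(\epsilon)/N>\log_2(\kappa_\lambda/\epsilon)$.*

Since $P(G\in F)\ge1/2$, we have $H\ge H_G$. So the range of Theorem 1 cannot be extended by more than one bit per entry.

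**Theorem 3.** *There is $\epsilon_0=\epsilon_0(\lambda)>0$ with the following property. For fixed $0<\epsilon\le\epsilon_0$ and $\eta>0$, there are a polynomial-time encoder and decoder that share random bits. For large $n$ and every rational $D\in F$, with probability at least $1-2^{-N}$, they achieve $\|D-\widetilde D\|_2\le\epsilon+\eta$ with at most $(\log_2(\kappa_\lambda/\epsilon)+\eta)N$ bits.*

*For every fixed $\epsilon>0$, the same holds with $\frac12\log_2(1+\epsilon^2/(1+\lambda))$ additional bits per entry.*

**Theorem 4.** *If $\epsilon\to\infty$ and $\epsilon=o(\sqrt n)$, then*
$$H(\epsilon)=(1+o(1))\,\frac{\log_2e}{2e}\cdot\frac{(m+n)n}{\epsilon^2}.$$

Theorems 1 and 2 are proved in Section 2.2, which also explains Equation (1). Theorems 3 and 4 are proved in Sections 2.3 and 2.4.

### 2.2 Motivation and Analysis

We begin with two standard tools. The first uses the grid of [4, 21] to turn a Frobenius bound into an $L_2$ bound.

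**Lemma 1.** *There is an absolute constant $c_0\ge1$ with the following property. Given $A$ and $\tau>0$, one can find $A'$ in some number $k\ge0$ of polynomial-time steps, such that $A-A'$ is described by $c_0mk$ bits and*
$$\|A'\|_2\le2\tau,\qquad\|A'\|_F^2\le\|A\|_F^2-k\tau^2 .$$
*In particular, at most $c_0N|A|^2/\tau^2$ bits are used.*

**Proof:** Suppose $\|A\|_2>2\tau$. Round its top singular vectors toward zero to the grids $\mathbb Z^m/(8\sqrt m)$ and $\mathbb Z^n/(8\sqrt n)$. The results $u,v$ have length at most 1, and $u^TAv\ge\frac34\|A\|_2$. Their integer coordinates take $O(m)$ bits in unary. Moreover $\|A-\tau uv^T\|_F^2\le\|A\|_F^2-3\tau^2+\tau^2$. Replace $A$ by $A-\tau uv^T$ and repeat. □

**Lemma 2.** *Let $\mathcal T\subset2F$ and $\Omega$ be bi-invariant closed sets. Suppose that for each $D\in\mathcal T$ there is a bi-invariant $Y$ with $P(D-Y\in\Omega)\ge p$. Then $e^{O(n\log N)}/p$ translates of $\Omega+N^{-1}K$ cover $\mathcal T$. If one $Y$, invariant or not, serves for all $D$, then $O(N\log N)/p$ translates suffice.*

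**Proof:** Any subset of $2F$ has a $1/(2N)$-net in $L_2$ norm with $e^{O(N\log N)}$ points. If one $Y$ serves for this subset, then by a union bound $O(N\log N)/p$ independent copies cover the net with positive probability. This proves the second claim.

For the first, choose $e^{O(n\log N)}$ members of $\mathcal T$ whose singular value vectors form a $1/(2N)$-net in the maximum norm. Apply the same argument to the orbit of each under orthogonal multiplication. □

From now on, $Z$ is uniformly distributed on $K$ and independent of everything else. Its classical properties are as follows.

**Lemma 3.** *(i) $ZW_{m+n+1}^{1/2}$ has the law of $G$.*

*(ii) $(\mathrm{Vol}\,F/\mathrm{Vol}\,K)^{1/N}\to\kappa_\lambda$.*

*(iii) If $f$ is 1-Lipschitz for $|\cdot|$, then $f(Z)$ deviates from its mean by more than $t$ with probability at most $2e^{-cNt^2}$, where $c>0$ is absolute.*

**Proof:** Put $T=G^TG+W_{n+1}$ with independent terms, so that $T$ has the law of $W_{m+n+1}$. The density of $W_k$ is proportional to $(\det W_k)^{(k-n-1)/2}e^{-m\operatorname{tr}W_k/2}$. Hence the joint density of $(G,T)$ is proportional to $e^{-m\operatorname{tr}T/2}$ on the set $G^TG\preceq T$. So $GT^{-1/2}$ is uniform on $K$ and independent of $T$, which is (i).

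Comparing the normalizing constants gives
$$\mathrm{Vol}\,K=\pi^{N/2}\prod_{j=1}^n\frac{\Gamma((j+1)/2)}{\Gamma((m+j+1)/2)}.$$
Also $\mathrm{Vol}\,F=e^{o(N)}(2\pi e/m)^{N/2}$. By Stirling's formula,
$$\frac1N\ln\frac{\mathrm{Vol}\,F}{\mathrm{Vol}\,K}\to\frac12+\frac12\int_0^1\!\!\int_0^1\ln(x+\lambda y)\,dx\,dy=\ln\kappa_\lambda. \tag{2}$$

Finally, $GT^{-1/2}$ is distributed as an $m\times n$ corner of a Haar matrix in $SO(m+n+1)$. Concentration on that group [3, Section 4.4] gives (iii). □

We next recall the facts needed from free probability. Call a sequence of random matrices *regular* if two conditions hold: the norms are bounded with probability tending to 1, and the singular laws converge weakly in probability to a nonrandom law. For the symmetric $n\times n$ matrices below we use eigenvalue laws instead.

For regular symmetric $B$ with limit moments $\mu_k$, let $M_B(z)=\sum_{k\ge1}\mu_kz^k$. Define power series by
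$$\mathcal R_B\big(z(1+M_B)\big)=M_B,\qquad wS_B(w)=\mathcal R_B^{-1}(w).$$
Inverses of series are taken under composition, and $S_B$ is used only when $\mu_1\neq0$. For regular $A\in\mathbb R^{m\times n}$, with $M=M_{A^TA}$, define $C_A$ by
$$C_A\big(z(1+M)(1+\lambda M)\big)=M. \tag{3}$$
The coefficients of $C_A$ and of $M$ are polynomials in each other, so $C_A$ determines the limit law. Also $C_A'(0)=\lim|A|^2$ and $C_{tA}(z)=C_A(t^2z)$. The following facts hold for regular sequences.

(a) If $A,A'$ are independent and one is bi-invariant, then $A+A'$ is regular and $C_{A+A'}=C_A+C_{A'}$ ([5]; see [7] for real matrices).

(b) $\mathcal R_{aI+bB}(z)=az+\mathcal R_B(bz)$. If $B\succeq cI$ with $c>0$ fixed, then $S_{B^{-1}}(w)=1/S_B(-1-w)$, by analytic continuation along $(-1,0)$ [16].

(c) Let $B\succeq0$ and $B'$ be independent, one of them invariant under orthogonal conjugation. Then they are asymptotically free, and $B^{1/2}B'B^{1/2}$ is regular. If also $B'\succeq0$, its $S$-series is $S_BS_{B'}$ [3, 11].

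(d) If $k/m\to a\ge\lambda$, then $W_k$ is regular with $S$-series $1/(a+\lambda w)$. Its limit law has a density, with support $[(\sqrt a-\sqrt\lambda)^2,(\sqrt a+\sqrt\lambda)^2]$ (the Marchenko–Pastur law).

By (3), $C_A^{-1}(w)=w(1+\lambda w)S_{A^TA}(w)$. Hence $C_G(z)=z$. For bi-invariant $A$ and independent $\Sigma\succeq0$, it follows that
$$C^{-1}_{A\Sigma^{1/2}}=C_A^{-1}\,S_\Sigma,\qquad C_{G\Sigma^{1/2}}=\mathcal R_\Sigma. \tag{4}$$
The second identity is due to Benaych-Georges [6, Theorem 1].

The next lemma is the central identity. For singular values, adding $\epsilon Z$ exactly compensates for removing $\epsilon^2W^{-1}$ from the covariance of a Gaussian matrix.

**Lemma 4.** *The sequence $Z$ is regular, with $C_Z^{-1}(w)=w(1+\lambda+\lambda w)$.*

*(i) If $0<\epsilon\le\epsilon_\lambda\sqrt a$, then $G(aI-\epsilon^2W^{-1})^{1/2}+\epsilon Z$ has the same limit singular law as $\sqrt a\,G$.*

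*(ii) If $\epsilon>\epsilon_\lambda$, no regular $A$ satisfies $C_A(z)+C_Z(\epsilon^2z)=z$.*

**Proof:** By compactness and Lemma 3(iii), every subsequence has a further subsequence along which $Z$ is regular. Along it, Lemma 3(i), (4) and (d) give $w=C_Z^{-1}(w)/(1+\lambda+\lambda w)$. So the limit is unique and is as stated.

By (d) with $a=1+2\lambda$, and then (b), we have $S_{W^{-1}}(w)=1+\lambda-\lambda w$. Thus $\mathcal R_{W^{-1}}$ is the inverse of $w(1+\lambda-\lambda w)$. Changing $w$ to $-w$ shows that $\mathcal R_{W^{-1}}(-z)=-C_Z(z)$. Therefore, for all $a$ and $\epsilon$,
$$\mathcal R_{aI-\epsilon^2W^{-1}}(z)=az-C_Z(\epsilon^2z). \tag{5}$$
In case (i), the matrix $aI-\epsilon^2W^{-1}$ is positive semidefinite. The claim follows from (4), (5) and (a).

For (ii), put $\Sigma=I-\epsilon^2W^{-1}$ and $B=G^TG$. The limit moments of $B^{1/2}(\Sigma+tI)B^{1/2}$ are polynomials in $t$. By (4), the series that (3) attaches to these moments is $\mathcal R_{\Sigma+tI}$ for all large $t$. This is a polynomial identity in each coefficient, so it also holds at $t=0$.

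If $A$ existed, then by (5) the matrices $A^TA$ and $B^{1/2}\Sigma B^{1/2}$ would have the same limit moments, and so the same limit law. Since $\epsilon>\epsilon_\lambda$, there is $c>0$ such that $\Sigma\preceq-cI$ on a subspace of dimension at least $2cn$. By (d) there is $c'>0$ such that, with probability tending to 1, at most $cn$ eigenvalues of $B$ lie below $c'$. Then $B^{1/2}\Sigma B^{1/2}$ has at least $cn$ eigenvalues that are at most $-cc'$. This contradicts $A^TA\succeq0$. □

We now show why a decomposition of singular values is enough. Let $d(X,\mu)$ be the quadratic Wasserstein distance from the singular law of $X$ to a law $\mu$. By Mirsky's inequality it is 1-Lipschitz in $X$ for $|\cdot|$. Put
$$\mathcal E(\mu,\zeta,L)=\{X:\ d(X,\mu)\le\zeta,\ \|X\|_2\le L\}.$$

**Lemma 5.** *Let $\mathcal E=\mathcal E(\mu,\zeta,L)$, where $\mu$ has second moment at most $s^2$. Suppose $Y$ is bi-invariant and $P(Y+\epsilon Z\in\mathcal E)\ge1/2$. Then for every $X\in\mathcal E$ there is $X'\in\mathcal E$ with $|X-X'|\le2\zeta$ and*
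$$P(\|X'-Y\|_2\le\epsilon)\ge\frac12\Big(\frac{\epsilon}{s+\zeta}\Big)^N\frac{\mathrm{Vol}\,K}{\mathrm{Vol}\,F}.$$

**Proof:** The density of $Y+\epsilon Z$ at $X'$ is $P(\|X'-Y\|_2\le\epsilon)/\mathrm{Vol}(\epsilon K)$. Its integral over $\mathcal E\subset(s+\zeta)F$ is at least $1/2$, so the inequality holds at some $X'\in\mathcal E$. By invariance it still holds after we give $X'$ the singular vectors of $X$. Then $|X-X'|$ equals the distance between the two singular laws, which is at most $2\zeta$. □

These lemmas bound the probability that one codeword is close to an arbitrary matrix.

**Theorem 5.** *Fix $L\ge1$, $\theta,\eta\in(0,1)$ and $0<\epsilon\le\epsilon_\lambda\sqrt{\theta(1-\theta)}$. For large $n$ and every $D\in F\cap LK$, the matrix $Y$ of Equation (1) satisfies*
$$P\big(D-Y\in\epsilon K+\eta F,\ \|Y\|_2\le3L+5\big)\ge\big((1-\eta)\epsilon/\kappa_\lambda\big)^N.$$

**Proof:** Otherwise there is a sequence of counterexamples $D$, which we may take to be regular. With independent copies $G_1,G_2$ of $G$, the matrix $Y$ has the law of $Y_1+Y_2$, where
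$$Y_1=\sqrt{1-\theta}\,G_1,\qquad Y_2=\theta UDV+G_2\big(\theta(1-\theta)I-\epsilon^2W^{-1}\big)^{1/2}.$$

Put $X_*=\theta D+\sqrt{\theta(1-\theta)}\,G$. By (a) and Lemma 4(i), both $X_*$ and $Y_2+\epsilon Z$ have the series $C_D(\theta^2z)+\theta(1-\theta)z$. So they have a common limit law $\mu$, whose second moment is at most $\theta^2+\theta(1-\theta)=\theta$. Recall that $\|G\|_2\le3$ with probability tending to 1. If $\zeta\to0$ slowly enough, both matrices therefore lie in $\mathcal E=\mathcal E(\mu,\zeta,L+2)$ with probability tending to 1.

The matrices $X_*$ and $D-Y_1$ are Gaussian. The relative entropy of the first with respect to the second is
$$\frac N2\Big(\ln\frac1\theta-(1-\theta)(1-|D|^2)\Big)\le\frac N2\ln\frac1\theta .$$
By data processing it is at least $-P(X_*\in\mathcal E)\ln P(D-Y_1\in\mathcal E)-\ln2$. Consequently,
$$P(D-Y_1\in\mathcal E)\ge\theta^{N/2}e^{-o(N)}.$$

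Condition on $X=D-Y_1\in\mathcal E$. Lemmas 5 and 3(ii) give $X'\in\mathcal E$ with $|X-X'|\le2\zeta$ and
$$P(\|X'-Y_2\|_2\le\epsilon)\ge\big(\epsilon/(\kappa_\lambda\sqrt\theta)\big)^Ne^{-o(N)}.$$
On this event $D-Y=(X'-Y_2)+(X-X')\in\epsilon K+2\zeta F$, and $\|Y\|_2\le L+2(L+2)+\epsilon$. The product of the two probability bounds is $(\epsilon/\kappa_\lambda)^Ne^{-o(N)}$, a contradiction. □

The motivation of Equation (1) can now be explained. Lemma 4 needs a Gaussian component, which an arbitrary matrix lacks. We create one by successive refinement [14]. A first Gaussian code shrinks the Frobenius norm by the factor $\sqrt\theta$ at no loss against the volume bound. Its error contains fresh Gaussian noise of variance proportional to $\theta(1-\theta)$, and Lemma 4 splits that noise. The variance is largest at $\theta=1/2$, which gives the factor $1/2$ in Theorem 1.

**Proof of Theorem 1:** The lower bound is the volume comparison of Lemma 3(ii). For the upper bound, fix $0<\epsilon'<\epsilon$ and a small $\eta>0$, and code $D$ in three steps.

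1. Lemma 1 with $\tau=1/\eta$ leaves a residual in $F\cap(2/\eta)K$. It uses at most $c_0\eta^2N$ bits.
2. Apply Theorem 5 with $\theta=1/2$ and parameters $\epsilon',\eta^2$, and then Lemma 2. This leaves a residual in $(\epsilon'+1/N)K+\eta^2F$. It uses $N\log_2\frac{\kappa_\lambda}{(1-\eta^2)\epsilon'}+o(N)$ bits.
3. Apply Lemma 1 with $\tau=\eta$ to the part in $\eta^2F$. It uses at most $c_0\eta^2N$ bits.

The final error is at most $\epsilon'+1/N+2\eta\le\epsilon$. Let $\eta\to0$ and then $\epsilon'\to\epsilon$.

It remains to check the number 2.09. By (2), $(\ln\kappa_\lambda)'\ge\frac12\iint\frac y{x+y}\,dx\,dy=\frac14$. Direct differentiation gives $(\ln\epsilon_\lambda)'<\frac15$ on $(0,1]$. So $\log_2(2\kappa_\lambda/\epsilon_\lambda)$ is largest at $\lambda=1$, where it equals $2.0893\ldots$ □

**Proof of Theorem 2:** Let $\mu$ be the limit singular law of $G$, and let $\mathcal E=\mathcal E(\mu,\zeta,4)$ with $\zeta\to0$ slowly. Then $P(G\in\mathcal E)\to1$.

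If $\epsilon'<\epsilon\le\epsilon_\lambda$, Lemma 4(i) allows us to apply Lemma 5 to $Y=G(I-\epsilon'^2W^{-1})^{1/2}$. By Lemma 2, the set $\mathcal E$ is covered by $(\kappa_\lambda/\epsilon')^Ne^{o(N)}$ translates of $(\epsilon'+1/N)K+2\zeta F$. Step 3 above completes the upper bound.

Now let $\epsilon>0$ be arbitrary, and suppose $J$ translates of $\epsilon K$ contain $G$ with probability at least $1/2$. On $\mathcal E$ the density of $G$ is $e^{o(N)}/\mathrm{Vol}\,F$. So the translates cover a part of $\mathcal E$ of volume at least $e^{-o(N)}\mathrm{Vol}\,F$. One of their centers $A$ therefore satisfies
$$J\cdot P(A+\epsilon Z\in\mathcal E)\ge(\kappa_\lambda/\epsilon)^Ne^{-o(N)}.$$
This gives the lower bound $\log_2(\kappa_\lambda/\epsilon)$.

Suppose it is attained along a subsequence. Then $P(A+\epsilon Z\in\mathcal E)\ge e^{-o(N)}$, and in particular $\|A\|_2\le4+\epsilon$. Lemma 3(iii) forces the mean of $d(A+\epsilon Z,\mu)$ to tend to zero. Pass to a subsequence along which $A$ is regular. By (a), $C_A(z)+C_Z(\epsilon^2z)=z$, and Lemma 4(ii) gives $\epsilon\le\epsilon_\lambda$. □

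### 2.3 Coding in Polynomial Time

The codebook above is exponentially large. To avoid searching it, we replace the law of $Y$ by the uniform law on a convex body.

**Lemma 6.** *For each $L\ge1$ there is $\theta=\theta(\lambda,L)\in(0,1/2]$ with the following property. Let $\epsilon\le\epsilon_\lambda\sqrt{\theta(1-\theta)}$, $\|D\|_2\le L$ and $\operatorname{rank}D<n$, with $n$ large. Then the density $q$ of $Y$ in Equation (1) is log-concave on $(3L+5)K$.*

**Proof:** Since $\operatorname{rank}D<n$ and $\Lambda$ is diagonal, we may draw $\omega=(U,V,Q)$ from $SO(m)\times SO(n)\times SO(n)$ without changing the law of $Y$. The matrix $\Sigma=(1-\theta^2)I-\epsilon^2W^{-1}$ has constant determinant. Moreover $\Sigma^{-1}=I+Q^T\Delta Q$ for a fixed $\Delta$ with $0\preceq\Delta\preceq2\theta I$. Hence $q(y)$ is proportional to $\int e^{-h(y,\omega)}d\omega$, where
$$h(y,\omega)=\frac m2\operatorname{tr}\big[(y-\theta UDV)\Sigma^{-1}(y-\theta UDV)^T\big].$$
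For a direction $X$ with $\|X\|_F=1$,
$$\partial_X^2(-\ln q)=\mathbb E\,\partial_X^2h-\operatorname{Var}(\partial_Xh)\ge m-\operatorname{Var}(\partial_Xh).$$
The moments refer to the law proportional to $e^{-h}d\omega$.

Expand $h$. Every term that depends on $\omega$ is $m$ times the trace of a product of boundedly many matrices, whose $L_2$ norms have product $O_L(\theta)$. Give the group its Frobenius metric. Differentiation along a unit-speed geodesic inserts a factor of Frobenius norm at most 1, and so does $\partial_X$. With two such factors the trace is $O_L(\theta)$, by Cauchy–Schwarz. Thus the Hessian of $h$ in $\omega$ and the gradient of $\partial_Xh$ in $\omega$ both have norm $O_L(m\theta)$.

The Ricci curvature of the group is at least $(n-2)/4$. For small $\theta$, its sum with the Hessian of $h$ is at least $n/8$. The Bakry–Émery criterion [3, Section 4.4] then gives a Poincaré inequality with constant $8/n$. So $\operatorname{Var}(\partial_Xh)=O_L(m^2\theta^2/n)$, which is at most $m$ for small $\theta$. □

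**Lemma 7.** *Fix $L$ and $\epsilon>0$ as in Lemma 6, and $\eta\in(0,1/2)$. There are $c>0$ and an explicit list of $n^{O(1)}$ convex bodies, each between $cK$ and $c^{-1}K$, with the following property. For large $n$ and every $D\in F\cap LK$, some $B$ in the list satisfies*
$$\mathrm{Vol}\big(B\cap(D+\epsilon K+\eta F)\big)\ge\big((1-2\eta)\epsilon/\kappa_\lambda\big)^N\,\mathrm{Vol}\,B.$$

**Proof:** Set the smallest singular value of $D$ to zero. This moves $D$ by at most $n^{-1/2}$ in $|\cdot|$. Apply Theorem 5, with $\eta/2$, and Lemma 6 to the resulting matrix. Since $\Sigma\succeq I/2$, we have $q\le(m/\pi)^{N/2}$, so $P(|Y|\le\epsilon/20)\le(3\epsilon/20)^N$. Hence the set
$$\mathcal Y=\{y\in D+\epsilon K+\eta F:\ |y|\ge\epsilon/20,\ \|y\|_2\le3L+5\}$$
has probability at least $\frac12((1-\eta/2)\epsilon/\kappa_\lambda)^N$.

Let $a_k(y)$ be the mean of the $k$ largest singular values of $y$. It is a norm, and it is nonincreasing in $k$. On $\mathcal Y$ it lies between two positive constants, because $a_n(y)\ge|y|^2/\|y\|_2$. Round each $a_k(y)$ up to an integer power $b_k$ of $1+\eta$. The sequence $b$ is monotone with values in a fixed finite set, and there are only $n^{O(1)}$ such sequences. The list consists of the corresponding bodies
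$$B_b=\{x:\ a_k(x)\le b_k\text{ for all }k\}.$$

By weak majorization [22], the set $\{x:a_k(x)\le a_k(y)\text{ for all }k\}$ is the convex hull of the orbit of $y$. By invariance and log-concavity, $q\ge q(y)$ on this hull. So the hull has volume at most $1/q(y)$. Its dilation by $1+\eta$ contains $B_b$, and $B_b$ contains $y$. Therefore, on $\mathcal Y$,
$$q\le(1+\eta)^N\sum_b\frac{\mathbf 1_{B_b}}{\mathrm{Vol}\,B_b}.$$
Integrating over $\mathcal Y$ proves the claim. □

The next tool combines coding by shared samples [18], applied block by block as in [19], with volume estimation [13].

**Lemma 8.** *Fix $R,\rho,\eta>0$. Let $B'\subset B\subset\rho F$ be convex bodies with polynomial-time weak separation oracles. Suppose $\mathrm{Vol}\,B'\ge2^{-RN}\mathrm{Vol}\,B\ge2^{-O(N\log N)}$. An encoder knows both bodies, a decoder knows $B$, and they share random bits. For large $N$ they can agree in polynomial time on a point of $B'+\eta F$, using at most $(R+\eta)N$ bits, with probability at least $1-2^{-N}$.*

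**Proof:** Cut each axis of a cube containing $\rho F$ into intervals of length $\eta/\sqrt m$. Split the coordinates into $J=\lceil N/k\rceil$ groups of size at most $k$, where $k$ is a large constant. Choosing the intervals one group at a time defines a tree of boxes of depth $J$. Each box has at most $d=N^{O(k)}$ children, and each leaf has diameter at most $\eta$ in $|\cdot|$.

Put $v(T)=\mathrm{Vol}(B\cap T)$ and $v'(T)=\mathrm{Vol}(B'\cap T)$. These volumes can be estimated in polynomial time within a factor $1.1$ and an additive error $2^{-N^2}$, with failure probability $2^{-N^2}$. Indeed, the ellipsoid method [15] either certifies negligible volume or finds an inscribed ball, and then [13] applies. The failure probabilities are negligible below.

At a box $T$ with children $T_a$, both parties estimate the $v(T_a)$ with the same random bits. They normalize the estimates and average them with the uniform law, obtaining a common law $\pi$. The encoder also normalizes its estimates of the $v'(T_a)$ to a law $p$. As long as $v'(T)\ge2^{-O(N\log N)}$,
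$$\pi_a\ge\max\Big\{\frac{v(T_a)}{4v(T)},\frac1{2d}\Big\},\qquad p_a\le\frac{2v'(T_a)}{v'(T)}\quad\text{whenever }p_a\ge\frac1{4d}.$$

For $\ell\ge0$ let $\mathcal A_\ell=\{a:p_a\ge2^{\ell-1}\pi_a\}$. Then $\sum_\ell2^\ell\pi(\mathcal A_\ell)\ge p(\mathcal A_0)\ge1/2$. So some $\ell$ satisfies $\pi(\mathcal A_\ell)\ge2^{-\ell-2}(\ell+1)^{-2}$, and necessarily $2^\ell\le4d$.

The parties draw a common independent sequence from $\pi$. The encoder sends, in the Elias delta code, the position of the first term $a\in\mathcal A_\ell$, and both move to $T_a$. The expected time is polynomial, and the expected length is at most $\ell+O(\log(\ell+2))$. Furthermore,
$$v'(T_a)\ge\frac{v'(T)}{8d},\qquad\frac{v'(T_a)}{v(T_a)}\ge2^{\ell-4}\,\frac{v'(T)}{v(T)}.$$

The first inequality maintains the lower bound on $v'$, so the final leaf meets $B'$. The parties take its center. The second gives $\sum\ell\le RN+4J$ along the path, since $v'/v\le1$. By concavity, the expected total length is at most $RN+O(J\log(Rk+6))$. This is at most $(R+\eta/2)N$ for large $k$.

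By Markov's inequality, a run takes polynomial time and at most $(R+3\eta/4)N$ bits with probability bounded below. The encoder makes $O(N)$ independent runs and sends a successful one together with its number. □

**Proof of Theorem 3:** Singular value decompositions provide the separation oracles for all bodies used here. For example, $A\in\epsilon K+\eta F$ exactly when $\sum_i(\sigma_i(A)-\epsilon)_+^2\le\eta^2n$. Errors of finite precision are absorbed in $\eta$. It suffices to prove the theorem with $O(\eta)$ in place of $\eta$, for small $\eta$.

Let $L=4\sqrt{c_0}$, take $\theta$ from Lemma 6, and set $\epsilon_0=\epsilon_\lambda\sqrt{\theta(1-\theta)/2}$. Apply Lemma 1 with $\tau^2=2c_0$. If it takes $k$ steps, put $t=k\tau^2/n\le1$. It then uses $tN/2$ bits and leaves a residual $A$ with $|A|^2\le1-t$.

Let $s\le1$ be $\sqrt{\max(1-t,1/2)}$ rounded up to an integer power of $1+\eta$. Then $s$ takes finitely many values, and
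$$A/s\in F\cap LK,\qquad\epsilon/s\le\epsilon_\lambda\sqrt{\theta(1-\theta)},\qquad t/2\le\log_2(1/s)+O(\eta).$$

Apply Lemmas 7 and 8 to $A/s$, with parameters $\epsilon/s$ and $\eta^2$. The encoder tries every body in the list and checks the outcome. This leaves a residual in $(\epsilon/s)K+2\eta^2F$, using $\log_2(\kappa_\lambda s/\epsilon)+O(\eta)$ bits per entry.

Clip the singular values of this residual at $\epsilon/s$, and apply Lemma 1 with $\tau=\eta$ to the excess. After scaling back by $s$, the error is at most $\epsilon+2\eta$. The total rate is at most $\log_2(\kappa_\lambda/\epsilon)+O(\eta)$.

For the last assertion, Lemma 4 gives $\mathbb E|D+\epsilon Z|^2\le1+\epsilon^2/(1+\lambda)+o(1)$. By Markov's inequality, a constant fraction of $D+\epsilon K$ lies in $B=(1+\eta)\sqrt{1+\epsilon^2/(1+\lambda)}\,F$. Apply Lemma 8 with $B'=B\cap(D+\epsilon K)$. □

### 2.4 Bound at Low Rates

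At low rates, matrices of small rank attain the worst case. The lower bound must exclude a saving from codewords that correlate the left and right singular vectors. The following lemma does this.

**Lemma 9.** *Let $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$ have orthonormal columns. Let $U_0,V_0$ be obtained by deleting their first $r$ rows, and suppose both have rank $r$. Let $Y=\operatorname{diag}(Y_1,Y_0)$, where $Y_1$ is $r\times r$ and $\|Y_0\|_2<1$. Suppose $\sigma>0$ and $\|\sigma UV^T-Y\|_2\le1$.*

*Then there are $r\times r$ matrices $\Phi,\Phi'$ of norm at most 2, with $\Phi\Phi'$ of spectral radius at most $\sigma^2$, such that*
$$(I-Y_0Y_0^T)^{-1/2}(\sigma U_0-Y_0V_0\Phi),\qquad(I-Y_0^TY_0)^{-1/2}(\sigma V_0-Y_0^TU_0\Phi') \tag{6}$$
*both have $L_2$ norm at most 1.*

**Proof:** Put $\alpha=\sigma(I-Y_0Y_0^T)^{-1/2}U_0$ and $\beta=(I-Y_0Y_0^T)^{-1/2}Y_0V_0$, and let
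$$a=\alpha^T\alpha,\qquad b=I+\beta^T\beta,\qquad\ell=I+\alpha^T\beta .$$
The lower block row of $\sigma UV^T-Y$ has norm at most 1. Expanding its Gram matrix gives $(\alpha-\beta)(\alpha-\beta)^T\preceq I+\beta\beta^T$. Since $(I+\beta\beta^T)^{-1}=I-\beta b^{-1}\beta^T$, this means
$$I\succeq(\alpha-\beta)^T(I-\beta b^{-1}\beta^T)(\alpha-\beta)=I+a-\ell b^{-1}\ell^T.$$

So all singular values of $\Xi=a^{-1/2}\ell b^{-1/2}$ are at least 1. Choose an orthogonal $\Theta$ with $\Xi\Theta=(\Xi\Xi^T)^{1/2}$, and set $\Phi=b^{-1/2}\Theta a^{1/2}$. Then $\Phi^Tb\Phi=a$, and $\ell\Phi$ is symmetric with $\ell\Phi\succeq a$. Hence
$$(\alpha-\beta\Phi)^T(\alpha-\beta\Phi)+(\Phi-I)^T(\Phi-I)=I+2a-2\ell\Phi\preceq I.$$
This bounds the first matrix in (6) and gives $\|\Phi\|_2\le2$.

Transposing the problem gives $\Phi'$, with $a'=\sigma^2V_0^T(I-Y_0^TY_0)^{-1}V_0$ in place of $a$. Now $b=I-V_0^TV_0+a'/\sigma^2\succeq a'/\sigma^2$, so $\Phi^Ta'\Phi\preceq\sigma^2a$. Likewise $\Phi'^Ta\Phi'\preceq\sigma^2a'$. Together these give $(\Phi\Phi')^Ta'(\Phi\Phi')\preceq\sigma^4a'$, which bounds the spectral radius. □

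**Proof of Theorem 4:** Put $r_0=n/\epsilon^2$, so that $r_0\to\infty$ and $r_0=o(n)$. After scaling, the claim is that the natural logarithm of the covering number of $\{\|D\|_F^2\le r_0\}$ by $K$ is $(1+o(1))(m+n)r_0/(2e)$. By homogeneity, it suffices to prove the upper bound for radius $1+4\eta$ and the lower bound for radius $1-\eta$, for each fixed small $\eta>0$.

We use the following fact [12]. A $d\times r$ Gaussian matrix with variance $1/d$ has all its singular values within $\sqrt{r/d}+t$ of 1, except with probability $2e^{-dt^2/2}$.

*Upper bound.* Let $k=\lfloor r_0\rfloor$. Let $\Pi$ be the projection onto the span of independent uniform unit vectors $p_1,\dots,p_k\in\mathbb R^m$. Define $\Pi'$ independently in the same way in $\mathbb R^n$.

Given $D$, discard its singular values below $\eta$. This leaves $D_1=\sum\sigma_iu_iv_i^T$, of rank at most $r_0/\eta^2=o(n)$. At most $k$ of the $\sigma_i$ exceed 1. For each of these, require that the angle $\phi_i$ between $p_i$ and $u_i$ be at most $\arcsin(1/\sigma_i)$. These events are independent, with probabilities at least $\sigma_i^{-m}/(2m)$.

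Conditionally on them, $p_i=u_i\cos\phi_i+g_i\sin\phi_i$, where the $g_i$ are independent uniform unit vectors in $u_i^\perp$. Moreover,
$$\sigma_i(u_i-p_i\cos\phi_i)=\sigma_i\sin\phi_i\,(u_i\sin\phi_i-g_i\cos\phi_i).$$
Realize the $g_i$ as projected and normalized Gaussian vectors. Since there are $o(m)$ vectors in all, the matrix $X$ whose columns are all the $u_i$ and $g_i$ has norm $1+o(1)$ with probability tending to 1. By the last display, the matrix with columns $(I-\Pi)\sigma_iu_i$ equals $(I-\Pi)X$ times a matrix with orthogonal columns of length at most 1. So $\|(I-\Pi)D_1\|_2\le1+o(1)$. The same argument applies to $D_1(I-\Pi')$.

Parrott's theorem [24] states that
$$\min_{A=\Pi A\Pi'}\|D_1-A\|_2=\max\{\|(I-\Pi)D_1\|_2,\ \|D_1(I-\Pi')\|_2\}.$$
On our events a minimizer has $\|A\|_F\le\sqrt{r_0}+2\sqrt k\le3\sqrt{r_0}$. Lemma 1 in size $k\times k$ gives a $2\eta$-net for such $A$ with $2^{O(kr_0/\eta^2)}=e^{o(nr_0)}$ points. Let $Y$ be a uniform point of this net. Its law does not depend on $D$, and
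$$P(\|D-Y\|_2\le1+4\eta)\ge e^{-o(nr_0)}\prod_{\sigma_i>1}\sigma_i^{-(m+n)}.$$
Since $\ln\sigma\le\sigma^2/(2e)$, the second claim of Lemma 2 gives the upper bound.

*Lower bound.* Let $\sigma=\sqrt e$, $r=\lfloor r_0/e\rfloor$ and $\zeta=(r/n)^{1/4}$. Take independent Gaussian matrices $X\in\mathbb R^{m\times r}$ and $X'\in\mathbb R^{n\times r}$ with variances $1/m$ and $1/n$. Condition them to have all singular values within $\zeta$ of 1, an event of probability tending to 1. Their joint density is then at most
$$e^{o(nr)}\Big(\frac m{2\pi e}\Big)^{mr/2}\Big(\frac n{2\pi e}\Big)^{nr/2}. \tag{7}$$
Let $U,V$ be their polar factors and $D=\sigma UV^T$, so that $\|D\|_F^2\le r_0$.

Fix $Y$, and consider the event $\|D-Y\|_2\le1-\eta$. If it is nonempty, then $\sigma_{r+1}(Y)\le1-\eta$. By invariance we may assume that $Y=\operatorname{diag}(Y_1,Y_0)$, where $Y_0$ is diagonal with entries $y_i\in[0,1-\eta]$. Lemma 9 applies almost surely on the event.

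Among the pairs $(\Phi,\Phi')$ satisfying the norm and spectral radius bounds of Lemma 9, choose a $\zeta$-net. It has $O(1/\zeta)^{2r^2}=e^{o(nr)}$ points. For a fixed pair, (6) is a linear map of $(U_0,V_0)$. On the $i$-th rows of the two matrices, $i\le n-r$, its determinant has modulus
$$(1-y_i^2)^{-r}\,\big|\det(\sigma^2I-y_i^2\Phi\Phi')\big|\ge\sigma^{2r}.$$
It multiplies the remaining rows by $\sigma$. So it expands volume by at least $\sigma^{(m+n-2r)r}$.

On our event, the map of some pair in the net sends the lower blocks of $X,X'$ to two matrices of $L_2$ norm at most $1+o(1)$. These have Frobenius norm at most $(1+o(1))\sqrt r$. The two upper $r\times r$ blocks have Frobenius norm at most $2\sqrt r$. A ball of radius $\rho$ in $\mathbb R^d$ has volume at most $(2\pi e\rho^2/d)^{d/2}$, and $r^2\log(m/r)=o(nr)$. Hence the event has volume at most
$$e^{o(nr)}\sigma^{-(m+n)r}\Big(\frac{2\pi e}m\Big)^{mr/2}\Big(\frac{2\pi e}n\Big)^{nr/2}.$$
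By (7), its probability is at most $e^{-(m+n)r/2+o(nr)}$, uniformly in $Y$. A cover therefore needs at least $e^{(1-o(1))(m+n)r_0/(2e)}$ centers. □

## 3 Discussion

For large matrices of fixed aspect ratio, we have found the exact exchange between storage and worst-case $L_2$ error from 2.09 bits per entry on, and at the low rates of Theorem 4. Geometrically, Theorem 1 says that the Frobenius ball can be covered by $L_2$ balls of fixed radius whose total volume exceeds its own by only a factor $e^{o(N)}$.

The result also measures the price of errors that resemble independent noise. A code of rate $R$ has worst-case error at least $2^{-R}$ in $|\cdot|$, by volume. If its error has a Marchenko–Pastur spectrum, its $L_2$ error is thus asymptotically at least $(1+\sqrt\lambda)2^{-R}$. For square matrices the optimum is smaller by the factor $e^{-1/4}$, a saving of 0.36 bit per entry.

Several questions remain open. The exact value of $H(\epsilon)/N$ is unknown for fixed $\epsilon>\epsilon_\lambda/2$, as is the point of $[\epsilon_\lambda/2,\epsilon_\lambda]$ at which the volume bound first fails. Our upper bounds apply to the matrices with bounded entries considered in [2, 21], but the lower bounds are not claimed for that smaller class. Finally, the method of Theorem 3 has a running time of high degree and produces dense codewords. Attaining the optimum in one pass, or in a form that also accelerates matrix by vector products, would require further ideas.

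## References

1. Achlioptas, D., Karnin, Z., Liberty, E.: Near-Optimal Entrywise Sampling for Data Matrices. In: Advances in Neural Information Processing Systems 26 (2013)
2. Achlioptas, D., McSherry, F.: Fast Computation of Low Rank Matrix Approximations. In: STOC 2001, pp. 611–618 (2001)
3. Anderson, G.W., Guionnet, A., Zeitouni, O.: An Introduction to Random Matrices. Cambridge University Press, Cambridge (2010)
4. Arora, S., Hazan, E., Kale, S.: A Fast Random Sampling Algorithm for Sparsifying Matrices. In: APPROX 2006 and RANDOM 2006. LNCS, vol. 4110, pp. 272–279. Springer, Heidelberg (2006)
5. Benaych-Georges, F.: Rectangular Random Matrices, Related Convolution. Probab. Theory Related Fields 144, 471–515 (2009)
6. Benaych-Georges, F.: On a Surprising Relation between the Marchenko-Pastur Law, Rectangular and Square Free Convolutions. Ann. Inst. H. Poincaré Probab. Statist. 46, 644–652 (2010)
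7. Benaych-Georges, F.: Rectangular R-Transform as the Limit of Rectangular Spherical Integrals. J. Theoret. Probab. 24, 969–987 (2011)
8. Bercovici, H., Voiculescu, D.: Superconvergence to the Central Limit and Failure of the Cramér Theorem for Free Random Variables. Probab. Theory Related Fields 103, 215–222 (1995)
9. Berger, T.: Rate Distortion Theory. Prentice-Hall, Englewood Cliffs (1971)
10. Braverman, V., Krauthgamer, R., Krishnan, A., Sapir, S.: Near-Optimal Entrywise Sampling of Numerically Sparse Matrices. In: COLT 2021 (2021)
11. Collins, B., Śniady, P.: Integration with Respect to the Haar Measure on Unitary, Orthogonal and Symplectic Group. Comm. Math. Phys. 264, 773–795 (2006)
12. Davidson, K.R., Szarek, S.J.: Local Operator Theory, Random Matrices and Banach Spaces. In: Handbook of the Geometry of Banach Spaces, vol. I, pp. 317–366. North-Holland, Amsterdam (2001)
13. Dyer, M., Frieze, A., Kannan, R.: A Random Polynomial-Time Algorithm for Approximating the Volume of Convex Bodies. Journal of the ACM 38, 1–17 (1991)
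14. Equitz, W.H.R., Cover, T.M.: Successive Refinement of Information. IEEE Trans. Inform. Theory 37, 269–275 (1991)
15. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
16. Haagerup, U., Schultz, H.: Brown Measures of Unbounded Operators Affiliated with a Finite von Neumann Algebra. Math. Scand. 100, 209–263 (2007)
17. Harbuzova, A., Ordentlich, O., Polyanskiy, Y.: Price of Metric Universality in Vector Quantization Is at Most 0.11 Bit. arXiv:2602.05790 (2026)
18. Harsha, P., Jain, R., McAllester, D., Radhakrishnan, J.: The Communication Complexity of Correlation. IEEE Trans. Inform. Theory 56, 438–449 (2010)
19. Havasi, M., Peharz, R., Hernández-Lobato, J.M.: Minimal Random Code Learning: Getting Bits Back from Compressed Model Parameters. In: ICLR 2019 (2019)
20. Hinrichs, A., Prochno, J., Vybíral, J.: Entropy Numbers of Embeddings of Schatten Classes. J. Funct. Anal. 273, 3241–3261 (2017)
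21. Liu, R., Yan, N., Shi, Y., Chen, Z.: Bound for the L_2 Norm of Random Matrix and Succinct Matrix Approximation. In: ICCS 2008, Part II. LNCS, vol. 5102, pp. 426–435. Springer, Heidelberg (2008)
22. Marshall, A.W., Olkin, I., Arnold, B.C.: Inequalities: Theory of Majorization and Its Applications, 2nd edn. Springer, New York (2011)
23. Ordentlich, O., Polyanskiy, Y.: High-Rate Quantized Matrix Multiplication II. arXiv:2605.13768 (2026)
24. Parrott, S.: On a Quotient Norm and the Sz.-Nagy–Foiaş Lifting Theorem. J. Funct. Anal. 30, 311–328 (1978)
25. Rogers, C.A., Zong, C.: Covering Convex Bodies by Translates of Convex Bodies. Mathematika 44, 215–218 (1997)
26. Saint Raymond, J.: Le volume des idéaux d'opérateurs classiques. Studia Math. 80, 63–75 (1984)
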